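# Extra Rounds Hurt: Optimal Efficiency of Finite Best Response Sequences in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility design lets a system operator steer self-interested agents toward efficient allocations, but the agents often have time for only a few updates. We study $k$ rounds of round-robin best response, started from the empty allocation, in submodular resource allocation games of curvature at most $C\in(0,1)$. Distribution rules are non-decreasing, concave and fixed across rounds. The optimal worst-case guarantee was known to equal $1-C/2$ for $k=1$, and to lie between $1/(1+C)$ and $1-C/2$ otherwise. We determine it for every $k$ and $C$, as an explicit maximum over two real parameters, and give a design that attains it. The optimal guarantee is strictly decreasing in $k$. We obtain closed forms for two rounds and for the limit of many rounds. We also show that every design that is optimal for one round guarantees at most $1-3C/4$ after two.

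**Index Terms:** Best Response Dynamics, Utility Design, Resource Allocation, Submodularity, Curvature

## I. Introduction

In sensor coverage, target assignment and related problems, many agents must share resources without a central coordinator. A common solution is to give each agent a utility function and let the agents take turns optimizing [5]. The choice of utilities then determines how good the resulting allocation is.

This choice is well understood at two time scales. For concave welfare of curvature at most $C$, the best guarantee at equilibrium is $1-C/e$ [4], [6], and the best guarantee after one round of updates is $1-C/2$ [2]. For $k$ rounds, Konda, Chandan, Grimsman and Marden [1, Theorem 1] proved that no design guarantees more than $1-C/2$, and that the common interest design guarantees exactly $1/(1+C)$. Their Table I lists $1-C/2$ as the optimal value for $k>1$, although the theorem gives only the upper bound. A matching guarantee is not automatic, since a best response can lower the welfare.

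We close this gap in the model of [1], where distribution rules are non-decreasing and concave. For $0<C<1$, our results are the following; Table I gives sample values.

| $C$ | $k=1$, and bound of [1] | $k=2$ | limit of large $k$ | common interest |
|---|---|---|---|---|
| $1/4$ | 0.875 | 0.845 | 0.838 | 0.800 |
| $1/2$ | 0.750 | 0.695 | 0.689 | 0.667 |
| $3/4$ | 0.625 | 0.580 | 0.571 | 0.571 |

*Table I. Optimal $k$-round guarantees, compared with the common interest design.*

- Theorem 1 gives the optimal guarantee and an optimal design for every finite $k$. Theorem 2 shows that each additional round strictly lowers this guarantee, so $1-C/2$ is unattainable for all $k\ge2$. The limit equals the common interest guarantee exactly when $C\ge C_0\approx0.6527$.
- Theorem 3 identifies a trade-off between one round and two. A design that is optimal for one round guarantees at most $1-3C/4$ after the second. This is worse than common interest when $C>1/3$.

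The closest earlier results are those of [1], [2] and [3], the last of which settles set covering games. We borrow several ideas. The decomposition into bent welfare rules is from [4]. Games built from shifted copies of a resource pattern appear in [1], [7]. An indifferent agent that makes a harmful move in the last round appears in the two-agent examples of [1], [3]. Combining best response inequalities with multipliers is the primal-dual method of [11]. What we add is an exact account of how actions left over from one round obstruct agents in the next, together with games that match it.

More broadly, the quality of short best response walks has been studied in market sharing, cut and congestion games [9]–[12]. Guiding local search by a function other than the objective is central to [13], [14]. Recent work bounds the long-run behavior of noisy best responses in two-agent submodular problems [15].

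## II. Model

We follow [1]. There are agents $1,\dots,n$ and a finite resource set $\mathcal R$. Agent $i$ has an action set $\mathcal A_i\subseteq2^{\mathcal R}$ that contains $\varnothing$. If $|a|_r$ agents use resource $r$ in the joint action $a$, the welfare is
$$W(a)=\sum_{r\in\mathcal R}w_r(|a|_r).$$
Each *welfare rule* $w_r$ is non-decreasing and concave, with $w_r(0)=0<w_r(1)$.

A *utility design* $\Gamma$ assigns to each welfare rule $w$ a distribution rule $\tilde w$. As in [1], we require throughout that $\tilde w$ be non-decreasing and concave, with $\tilde w(0)=0$ and $\tilde w(1)=w(1)$. Agents maximize $\sum_r\tilde w_r(|a|_r)$. They have the same best responses under
$$U_i(a)=\sum_{r\in a_i}u_r(|a|_r),\qquad u_r(j)=\tilde w_r(j)-\tilde w_r(j-1),$$
so we describe a design by its non-negative, non-increasing *utility rules* $u_r$. The common interest design $\Gamma_{\rm id}$ takes $\tilde w=w$.

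A *$k$-round walk* starts at the empty joint action $a^0$. In each round, agents $1,\dots,n$ in turn choose a best response. Let $a^t$ be the joint action after round $t$. The efficiency $\mathrm{Eff}(G;k)$ of a game $G$ is the minimum of $W(a^k)/\max_aW(a)$ over its walks. For a set $\mathcal W$ of welfare rules, define
$$\mathrm{Eff}(\mathcal W,\Gamma;k)=\inf_G\mathrm{Eff}(G;k),\qquad \mathrm{Eff}^*(\mathcal W;k)=\sup_\Gamma\mathrm{Eff}(\mathcal W,\Gamma;k).$$
The infimum is over games with any number of agents, rules in $\mathcal W$, and utilities given by $\Gamma$. The design may depend on $k$, but it does not change during the walk.

## III. Main Results

**Definition 1** (Curvature [1], [8]). The curvature of $w$ is $1-\lim_{j\to\infty}(w(j+1)-w(j))/w(1)$. We write $\mathcal W_C$ for the set of all welfare rules of curvature at most $C$.

We start from the following known bounds.

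**Proposition 1** ([2]; [1, Proposition 1 and Theorem 1]). *For $C\in[0,1]$ and $k\ge1$,*
$$\frac1{1+C}=\mathrm{Eff}(\mathcal W_C,\Gamma_{\rm id};k)\le\mathrm{Eff}^*(\mathcal W_C;k)\le\mathrm{Eff}^*(\mathcal W_C;1)=1-\frac C2 .$$

The bounds coincide for $C\in\{0,1\}$, so assume $0<C<1$. Our designs have two parameters, taken from
$$\mathcal T=\{(\alpha,\beta)\in[0,1]^2:\ \alpha^2\le\beta\le\alpha\}.$$
For $w\in\mathcal W_C$, define $g(j)\in[0,1]$ by $w(j)-w(j-1)=w(1)[1-C+Cg(j)]$. The design $\Gamma_{\alpha,\beta}$ assigns the utility rule
$$u(j)=w(1)\big[\beta+(1-\alpha)g(j)+(\alpha-\beta)g(\lceil j/2\rceil)\big].\tag{1}$$
This is admissible because $g$ is non-increasing and $g(1)=1$.

Let $S_k(x)=1+x+\dots+x^{k-1}$. On $\mathcal T$, define
$$\kappa=\min\Big\{\alpha,\ \beta+\frac{\beta-\alpha^2}{1-\alpha}\Big\},\qquad \theta=\frac{\kappa^{k-1}}{S_k(\kappa)},$$
with $\kappa=1$ at $\alpha=1$ and $0^0=1$. Finally, set
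$$R_k=2-\alpha+(\alpha-\beta)(2-\alpha+\theta\alpha),\qquad Y_k=\beta\big(2-\alpha-\theta(1-\alpha)\big).$$

**Theorem 1.** *Let $0<C<1$ and $k\ge1$. Over designs with non-decreasing concave distribution rules,*
$$\mathrm{Eff}^*(\mathcal W_C;k)=\max_{(\alpha,\beta)\in\mathcal T,\ \beta\ge1-C}\ \min\Big\{\frac1{R_k},\ \frac{1-C}{Y_k}\Big\}.\tag{2}$$
*The design $\Gamma_{\alpha,\beta}$ is optimal for every maximizer $(\alpha,\beta)$.*

**Remark.** The upper bound does not depend on unfavorable tie-breaking. We prove it with games that use a single welfare rule and have a unique best response at every step of the walk.

The next theorem describes how (2) depends on $k$ and $C$.

**Theorem 2.** *Let $0<C<1$ and $E_k=\mathrm{Eff}^*(\mathcal W_C;k)$.*

*(i) We have $1-C/2=E_1>E_2>E_3>\cdots$.*

*(ii) For two rounds,*
$$E_2=\frac18\max\Big\{5-3C+\sqrt{9-14C+9C^2},\ \ 4-C+\sqrt{C^2+16(1-C)^2}\Big\}.$$

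*(iii) Let $q$ be the positive root of $(2-C)q^2=(1-C)(1+q)$, and put*
$$E_{\lim}=\max\Big\{\frac1{1+C},\ \frac{2-C}{2+q-q^2}\Big\}.$$
*Then $E_{\lim}<E_k\le(1+C/k)E_{\lim}$, and one design guarantees $E_{\lim}$ for all $k$ simultaneously. Moreover, $E_{\lim}=1/(1+C)$ if and only if $C\ge C_0$, where $C_0\approx0.6527$ is the root of $C^3-3C^2+1$ in $(0,1)$.*

*(iv) For $k\ge2$, as $C\to0$, we have $E_k=1-\frac{2k+1}{3k+2}\,C+O(C^2)$.*

Part (iii) is consistent with the equilibrium guarantee $1-C/e$, because the worst game depends on $k$. It also shows that for $C\ge C_0$, common interest is optimal if the guarantee must hold after every round.

It was shown in [1] that optimizing for equilibrium can damage the first round. Optimizing for the first round in turn damages the second.

**Theorem 3.** *Let $0<C<1$. If $\mathrm{Eff}(\mathcal W_C,\Gamma;1)=1-C/2$, then $\mathrm{Eff}(\mathcal W_C,\Gamma;2)\le1-3C/4$. The design $\Gamma_{\delta,\delta}$ with $\delta=(2-2C)/(2-C)$ attains both values.*

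## IV. Illustrative Example

Take $C=1/2$, with $w(j)=(1+j)/2$ for $j\ge1$. The one-round optimal utility rule is $u=(1,\frac23,\frac23,\dots)$. Arrange the agents on a long line. Give each index $i$ three blocks $\mathsf A_i,\mathsf B_i,\mathsf E_i$, with $6$, $15$ and $11$ resources respectively.

The table lists three actions of agent $i$. Utilities are computed away from the ends of the line, assuming that the other agents choose the first action in round 1 and the second in round 2.

| Action | Utility in round 1 | Utility in round 2 | Welfare per agent if all choose it |
|---|---|---|---|
| $\mathsf A_{i-3}\cup\mathsf A_{i+3}\cup\mathsf B_{i+3}$ | 25 | 25 | 24 |
| $\mathsf B_{i+1}\cup\mathsf B_{i+2}$ | 20 | 25 | 22.5 |
| $\mathsf A_i\cup\mathsf B_i\cup\mathsf E_i$ | 25 | 25 | 32 |

These choices are best responses, yet welfare relative to the third action falls from $3/4$ to $45/64$. When agent $i$ moves in round 2, agent $i+3$ still occupies $\mathsf A_i$. This discourages the efficient action, and $\mathsf A_i$ is abandoned three steps later. Lemma 2 below handles the ties and the ends of the line.

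## V. Conclusion

For concave distribution rules that are fixed across rounds, we have determined the optimal guarantee of every finite round-robin walk from the empty allocation. When $0<C<1$, it decreases strictly with the number of rounds. Our results concern worst-case games and the last allocation of the walk. Random update orders and non-concave distribution rules are not covered.

## Appendix

The proofs are arranged as follows.

- (A) We prove the guarantee of $\Gamma_{\alpha,\beta}$.
- (B) We turn resource patterns into finite games with unique best responses.
- (C) We construct patterns against an arbitrary design.
- (D)–(F) We deduce Theorems 1, 2 and 3.

*Notation.* Put $c=1-C$ and $D=1-\alpha$. The bent welfare rules are $w^b(j)=cj+C\min\{j,b\}$ for integers $b\ge1$. We omit the subscript $k$ when it is fixed. On $\mathcal T$, let $\sigma=1+(1-\theta)D$, so that $Y=\beta\sigma$. For $\alpha<1$, let
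$$\mu=\frac{1-\beta}D\in[1,1+\alpha],\qquad \kappa_0=1+\alpha+\beta-\mu,$$
so that $\kappa=\min\{\alpha,\kappa_0\}$. Expanding the definitions gives
$$X:=R+Y=(1+\alpha)\sigma+\theta(1-\beta)=2+\alpha-\alpha^2-\theta(\beta-\alpha^2),\tag{3}$$
$$Z:=R+2Y=(1+\alpha+\beta)\sigma+\theta(1-\beta)=2+\alpha+(1-\theta)D\kappa_0.\tag{4}$$
At $(1,1)$ we have $R=Y=1$ and $Z=3$.

**Fact 1.** *The functions $R,X,Y,Z$ are continuous on $\mathcal T$, and $\sigma\le2-\alpha\le R$. For fixed $\alpha$, $X$ is non-increasing and $Z$ is non-decreasing in $\beta$. On the parabola $\beta=\alpha^2$, the function $Z=3-D/S_k(\alpha^2)$ increases with $\alpha$.*

*Proof.* The bounds $\beta\le\kappa\le\alpha$ give continuity at $(1,1)$. The quantities $\kappa_0$, $\kappa$ and $\theta$ are non-decreasing in $\beta$, so (3) proves the claim for $X$. Where $\kappa=\kappa_0$, the identity $\kappa(1-\theta)=1-1/S_k(\kappa)$ gives $Z=3-D/S_k(\kappa)$. Elsewhere $\theta$ does not depend on $\beta$, and (4) applies. ∎

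Let $\rho_k$ be the reciprocal of the right side of (2). The point $(c,c)$ shows that $\rho_k\le2-c$.

### A. The Guarantee of $\Gamma_{\alpha,\beta}$

**Lemma 1.** *Let $(\alpha,\beta)\in\mathcal T$ with $\beta\ge c$. Suppose that*
$$2-\alpha\le\rho,\qquad X\le(1+c)\rho,\qquad Y\le c\rho.\tag{5}$$
*Then $\mathrm{Eff}(\mathcal W_C,\Gamma_{\alpha,\beta};k)\ge1/\rho$. In particular, this holds for $\rho=\max\{R,Y/c\}$.*

*Proof.* We first reduce to bent rules, as in [4, Lemma 2]. Let $u^b(j)$ equal $1$ for $j\le b$, $\alpha$ for $b<j\le2b$, and $\beta$ for $j>2b$. In an $n$-agent game, put $\pi_b=g(b)-g(b+1)$ for $b<n$ and $\pi_n=g(n)$. On loads up to $n$, the definition of $g$ and (1) give
$$w=w(1)\sum_b\pi_bw^b,\qquad u=w(1)\sum_b\pi_bu^b .$$
After splitting resources, we may thus assume that each resource has rules $(vw^b,vu^b)$ for some $b$ and some $v>0$.

Define $\omega,f,h$ on $[0,\infty)$ by linear interpolation of
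$$\omega(j)=w^1(j),\qquad f(j)=\sum_{i=1}^ju^1(i),\qquad h(j)=1-u^1(j+1).$$
All three are non-decreasing and concave; for $h$ this uses $\alpha-\beta\le\alpha D$. As $h(0)=0$, the function $h$ is subadditive. Also,
$$w^b(j)=b\,\omega(j/b),\qquad \sum_{i=1}^ju^b(i)=bf(j/b),\qquad 1-u^b(j+1)\le h(j/b).$$

The key inequality is
$$h(x)+\kappa h(x')\le Df(x+x')\qquad(x,x'\ge0).\tag{6}$$
It is trivial if $\alpha=1$. Otherwise, the right side minus the left is concave on each unit square of the integer grid, so it suffices to check integer points. Since $h$ is constant beyond $2$ and $\kappa\le1$, we may take $2\ge x\ge x'$. Equality holds at $(0,0)$ and $(1,0)$. At $(2,0)$, $(1,1)$ and $(2,1)$, inequality (6) reads $\beta\ge\alpha^2$, $\kappa\le\alpha$ and $\kappa\le\kappa_0$ respectively. The case $(2,2)$ follows from $(2,1)$ because $\kappa(\alpha-\beta)\le\alpha^2D\le\beta D$.

Now fix a walk and an optimal joint action $o$. The potential $\Phi(a)=\sum_r\tilde w_r(|a|_r)$ never decreases along the walk [16]. Let $p^t_{ri}$ and $\bar p^t_{ri}$ count the users of $r$ in $a^t$ with index below $i$ and above $i$ respectively. When agent $i$ moves in round $t$, it finds $p^t_{ri}+\bar p^{t-1}_{ri}$ other users on $r$. Monotonicity of $u_r$ and the best response property give
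$$\Phi(a^t)=\sum_i\sum_{r\in a_i^t}u_r(1+p^t_{ri})\ \ge\ \sum_i\sum_{r\in o_i}u_r(1+p^t_{ri}+\bar p^{t-1}_{ri}).\tag{7}$$
We average (7) with weights $\lambda_t=\kappa^{t-1}/S_k(\kappa)$. These satisfy $\lambda_{t+1}=\kappa\lambda_t$ and $\lambda_k=\theta$.

Fix a resource with rules $(vw^b,vu^b)$. Put $x_t=|a^t|_r/b$ and $\bar u_i=\sum_t\lambda_tu^b(1+p^t_{ri}+\bar p^{t-1}_{ri})$. Using $\bar p^0_{ri}=0$, subadditivity and (6), we obtain
$$1-\bar u_i\le\sum_{t<k}\lambda_t\big[h(p^t_{ri}/b)+\kappa h(\bar p^t_{ri}/b)\big]+\theta h(p^k_{ri}/b)\le D\sum_{t<k}\lambda_tf(x_t)+\theta h(x_k)=:\Lambda_r .$$
Let $\bar u=\min_i\bar u_i$, which lies in $[c,1]$. The function $z\mapsto w^b(z)-z\bar u$ is maximal at $z=b$. Hence
$$w^b(|o|_r)-\sum_{i:\,r\in o_i}\bar u_i\le b(1-\bar u)\le b\Lambda_r .$$
Multiply by $v$, sum over resources, and apply (7) and $\Phi(a^t)\le\Phi(a^k)$. This gives
$$W(o)\le\sum_rv_rb_r\,(\sigma f+\theta h)(|a^k|_r/b_r).$$
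The function $\sigma f+\theta h$ takes the values $0$, $2-\alpha$ and $X$ at $0$, $1$ and $2$, and has slope $Y$ afterwards. By (5) it is at most $\rho\omega$. Therefore $W(o)\le\rho W(a^k)$. ∎

### B. From Patterns to Games

Fix any design and any $k$. Let $w=w^1$, let $u$ be its utility rule, and put $\phi_j=\sum_{i=1}^ju(i)$. Define $1/\rho$ as the infimum of $\mathrm{Eff}(G;k)$ over games that use only the rule $w$ and have a unique best response at each step of the walk. We only need the case $\rho<\infty$.

If $u\equiv1$, let each of $n$ agents choose between a common block of $n+1$ resources and a private block of $n$. All choose the common block, and letting $n\to\infty$ gives $1/\rho\le c$. In the rest of this section and the next, assume that $u$ is not constant.

A *pattern* is a finite family of types $\tau$. Each type has a weight $v_\tau\ge0$ and finite sets of offsets $P^1_\tau,\dots,P^k_\tau\subset\mathbb Z\setminus\{0\}$; we set $P^0_\tau=\varnothing$. The *load* at offset $x$ in round $s$ is
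$$\ell^s_\tau(x)=|\{z\in P^s_\tau:z<x\}|+|\{z\in P^{s-1}_\tau:z>x\}|.$$
The *value* of a set $P$ on type $\tau$ in round $s$ is $\sum_{x\in P}u(1+\ell^s_\tau(x))$. Define
$$V(t,s)=\sum_\tau v_\tau\sum_{x\in P^t_\tau}u(1+\ell^s_\tau(x)),\qquad B(s)=\sum_\tau v_\tau\big[1-u(1+\ell^s_\tau(0))\big].$$

**Lemma 2.** *Suppose that $M>0$, that $\sum_\tau v_\tau\le M$, and that for all $1\le s,t\le k$,*
$$V(t,s)\le V(s,s),\qquad M\le V(s,s)+B(s).$$
*Then $\rho\sum_\tau v_\tau w(|P^k_\tau|)\ge M$.*

*Proof.* By adding a type whose sets are all empty, assume that $\sum_\tau v_\tau=M$. Asymptotic notation below refers to $n\to\infty$.

*The main agents.* Take agents $1,\dots,n$, and create a block $(\tau,i)$ of $\lfloor nv_\tau\rfloor$ resources for each type $\tau$ and agent $i$. Besides $\varnothing$, agent $i$ has actions $o_i,a_i^1,\dots,a_i^k$. The block $(\tau,i)$ belongs to $o_i$, and to $a^t_{i+x}$ whenever $x\in P^t_\tau$ and $1\le i+x\le n$. The intended play is $a_i^s$ in round $s$.

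Suppose that all agents play as intended. For all but $O(1)$ agents near the two ends, the utilities of $a_i^t$ and $o_i$ in round $s$ are $nV(t,s)+O(1)$ and $n(M-B(s))+O(1)$. All utilities of the remaining agents are $O(n)$. Let $\Delta_i\ge0$ be the most by which agent $i$'s intended action falls short of a best response in any round. By the hypotheses, $\sum_i\Delta_i=O(n)$.

*The clock.* We enforce the intended play with $O(n)$ new resources. Let $j\ge1$ be least such that $\varepsilon:=1-u(j+1)>0$. Put $N_i=\lfloor\Delta_i/\varepsilon\rfloor+1$. Choose an integer $K>4/\varepsilon$, and let $H_t=K^{k+1-t}\sum_iN_i$ for $1\le t\le k+1$. For $1\le t\le k$, create:

- blocks $J_{i,t}$ and $J'_{i,t}$ of size $N_i$, both added to $a_i^t$;
- a block $Q_{t+1}$ of size $H_{t+1}$;
- a block $Q'_t$ of size $H_t-3H_{t+1}$.

Add $k$ clock agents, each with the empty action and the following further actions. Clock agent $t$ has the *late* action $Q'_t\cup Q_{t+1}\cup\bigcup_iJ'_{i,t-1}$, where $J'_{i,0}=\varnothing$. If $t\ge2$, it also has the *early* action $Q_t\cup\bigcup_iJ_{i,t}$. Add also $j-1$ padding agents, whose only non-empty action consists of all new resources and one private resource. The padding agents move first, then clock agents $k,k-1,\dots,1$, then the main agents.

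Padding agents always choose their non-empty action. Each of the new blocks is available to at most two other agents. To such an agent, a resource in the block is worth $1$ if the other is absent and $1-\varepsilon$ if the other is present.

We claim that clock agent $t$ plays early in rounds $s<t$ and late in rounds $s\ge t$. This is clear for $t=1$. For $t\ge2$, induction and the order of play show that it finds $Q_t$ used by clock agent $t-1$ exactly when $s\ge t$. Its late action is always worth between $H_t-3H_{t+1}>0$ and $H_t-H_{t+1}$. Its early action is worth at least $H_t$ if $s<t$. If $s\ge t$, the early action is worth at most $(1-\varepsilon)H_t+H_{t+1}<H_t-3H_{t+1}$. This proves the claim, with strict preferences.

Thus in round $s$, a clock agent uses $J_{i,t}$ exactly when $s<t$, and uses $J'_{i,t}$ exactly when $s>t$. The new resources add $2N_i$ to the utility of $a_i^s$, and at most $(2-\varepsilon)N_i$ to that of any other action. Since $\varepsilon N_i>\Delta_i$, induction along the walk shows that each intended action is the unique best response.

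The final welfare is $n^2\sum_\tau v_\tau w(|P^k_\tau|)+O(n)$. The actions $o_i$ give welfare at least $n^2M-O(n)$. Let $n\to\infty$. ∎

### C. Worst-Case Patterns

Put $\alpha=u(2)$ and $\beta=u(3)$, so that $0\le\beta\le\alpha\le1$. A single type of weight $1$, with $P^t=\{-1\}$ for all $t$, gives
$$\rho\ge2-\alpha.\tag{8}$$
The remaining patterns depend on the sign of $\beta-\alpha^2$.

**Lemma 3.** *If $\beta>\alpha^2$, then $(1+c)\rho\ge X$ and $(1+2c)\rho\ge\min\{Z,3\}$.*

*Proof.* Here $0<\kappa\le\alpha<1$. Fix $y\in\{2,3\}$. We use three sets of offsets:

- $A=\{-3\}$;
- $F=\{-2,-1\}$ if $y=2$, and $F=\{-2,-1,1\}$ if $y=3$;
- $T=\{-3,3\}$ if $\kappa=\alpha$, and $T=\{-2,-1,1\}$ otherwise.

Put $\psi=\phi_{|T|}$. Then $\psi-\kappa$ equals $1$ if $|T|=2$, and equals $\mu$ if $|T|=3$.

*The weights.* Let $d_0=0$ and $d_t=\gamma(\kappa^{-1}+\dots+\kappa^{-t})$, where $\gamma\ge0$ is the largest number satisfying
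$$\gamma\le\theta(1-\mu/\phi_y)\qquad\text{and}\qquad d_{k-1}\le1/\phi_y .$$
Then
$$\kappa d_t-d_{t-1}=\gamma,\qquad \gamma+d_{k-1}=\gamma/\theta\le1-\mu/\phi_y.\tag{9}$$
Put $m=1/\phi_y+d_{k-1}\le1$. For $1\le t<k$ we have
$$0\le m-d_t-d_{t-1}\le1-\psi d_t\le1-d_t-d_{t-1}.\tag{10}$$
The first inequality follows from $d_{t-1}\le d_t\le d_{k-1}\le1/\phi_y$. The second is equivalent to $m+\gamma+(\psi-\kappa-1)d_t\le1$, which follows from (9) and $(\psi-\kappa-1)d_t\le(\mu-1)/\phi_y$. The third follows from $d_{t-1}\le\kappa d_t\le(\psi-1)d_t$.

Our types are subintervals of $[0,1]$, weighted by length. Call $[0,m]$ the *core*. In every round, the part that received $T$ in the previous round receives $\varnothing$; we say that it *rests*. In round $t<k$, give $T$ to a non-resting part of the core of length $d_t$. Give $A$ to the remainder of the core, and to enough of the complement that $A$ has total length $1-\psi d_t$. This is possible by (10). In round $k$, give $F$ to the whole non-resting core, which has length $1/\phi_y$. Everything unassigned receives $\varnothing$. Finitely many subintervals suffice.

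*Incentives.* In every round, $\sum_\tau v_\tau\phi_{|P^t_\tau|}=1$. A non-empty set is always preceded by $A$ or $\varnothing$, and a preceding $A$ adds no load at offsets $x\ge-3$. Hence $V(s,s)=1$.

To prove $V(t,s)\le1$, it suffices to show that $T$ and $F$ have values at most $\psi$ and $\phi_y$ on the core in every round. Indeed, these sets occur only there, and $A$ always has value at most $1$.

Suppose that $|T|=2$. On the core, offset $-3$ has positive load during a rest, and offset $3$ has positive load otherwise. So $T$ has value at most $1+\alpha$. Unless $F$ is the current set, all its offsets have load $1$. Its value is then $y\alpha\le\phi_y$, because $1+\beta\ge2\alpha$.

Suppose that $|T|=3$. The loads at $(-2,-1,1)$ are $(1,1,1)$ when the current set is $A$. They are $(0,1,2)$ when it is $T$ or $F$, and $(2,1,0)$ during a rest. The two required bounds hold in each case.

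*The bound.* For $s<k$, we have
$$B(s)=D\big[1-\psi d_s+(\psi-\kappa)d_s+d_{s-1}\big]=D(1-\gamma).$$
By (9), $B(k)=D(\mu/\phi_y+d_{k-1})\le D(1-\gamma)$. Lemma 2 with $M=1+B(k)$ gives
$$\rho\,w(y)\ge\phi_y+1-\beta+D\phi_yd_{k-1}.$$
If $\gamma=\theta(1-\mu/\phi_y)$, the right side equals $\sigma\phi_y+\theta(1-\beta)$. This is $X$ for $y=2$ and $Z$ for $y=3$. Otherwise $d_{k-1}=1/\phi_y$. That is impossible for $y=2$ by (9), since $1-\mu/\phi_2<1/\phi_2$. For $y=3$ it makes the right side equal to $3$. ∎

**Lemma 4.** *If $\beta\le\alpha^2$, then $(1+c)\rho\ge2+\alpha-\beta$ and $(1+2c)\rho\ge3-D/S_k(\beta)$.*

*Proof.* Let $L_t=\{2(t-k)-2,\ 2(t-k)-1\}$. These pairs are disjoint and move to the right as $t$ grows.

For the first bound, take one type of weight $1$ with $P^t=L_t$. In round $s$, the set $L_t$ has value $1+\alpha$ if $t\in\{s-1,s\}$, and value $2\beta$ otherwise. Also $B(s)=1-\beta$. Apply Lemma 2 with $M=2+\alpha-\beta$.

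*The weights.* For the second bound, put
$$T=\{-2,-1,1\},\qquad \nu=\phi_3/\phi_2\le1+\beta,\qquad e_j=\beta^{k-j}/S_k(\beta),\qquad d_t=\sum_{j=1}^te_j .$$
Each type has a *start* $j\in\{1,\dots,k\}$. From round $j$ onward its sets are $T,\varnothing,T,\varnothing,\dots$. There is one type with start $1$, of weight $e_1$. For each $j\ge2$ there are two types:

- a *full* type of weight $\nu e_j$, with $P^t=L_t$ for $t<j$;
- a *bare* type of weight $(1+\beta-\nu)e_j$, with $P^t=\varnothing$ for $t<j$.

Their combined weight is $e_j+e_{j-1}$, so the total weight is at most $2$. In round $t$, the set $T$ has weight $d_t$ and the set $L_t$ has weight $\nu(1-d_t)$. A non-empty current set always lies entirely to the right of the previous set. Therefore
$$V(t,t)=\phi_3d_t+\phi_2\nu(1-d_t)=\phi_3 .$$

*Incentives.* Fix $s\ne t$. We bound the contributions of $T$ and $L_t$ to $V(t,s)$ separately.

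Consider a start $j$ whose types have $P^t=T$. If $s\ge j$, the loads on $T$ are $(0,1,2)$ or $(2,1,0)$, so its value is $\phi_3$. If $s<j$, its value is $3\beta$ on the full type and $3$ on the bare type. The weighted average of these is at most $\phi_3$ provided that
$$3\nu(1-\beta)\ge(1+\beta)(D+1-\beta).$$
This holds because $D\le(1-\beta)/(1+\alpha)$ and $3\phi_3\ge(1+\beta)(2+\alpha)$.

The set $L_t$ occurs on the full types with start $j>t$. Its value is $2\beta\le\phi_2$ if $s<t$, and $\phi_2$ if $s=t+1$. If $s\ge t+2$, both its loads equal $|P^{s-1}|$. The value is then at most $2\beta$, except when $j\le s-2$ and $j\equiv s\pmod 2$, where it is $2$. Pair each exceptional type with the full type of start $j+1$, which is not exceptional and has at least the same weight. The average value on the pair is at most $1+\beta\le\phi_2$. Altogether $V(t,s)\le\phi_3$.

*The bound.* Since $1-d_s=S_{k-s}(\beta)/S_k(\beta)$, where $S_0=0$, we have
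$$B(s)=(1-\beta)\big[d_s+\nu(1-d_s)\big]+Dd_{s-1}\ge1-\beta+D\big[\beta(1-d_s)+d_{s-1}\big]=1-\beta+D-\frac{D}{S_k(\beta)}.$$
Apply Lemma 2 with $M=3-D/S_k(\beta)\ge2$. ∎

### D. Proof of Theorem 1

By Lemma 1, the stated designs guarantee $1/\rho_k$. For the converse, fix any design and define $\rho$ as in Section B. We must show that $\rho\ge\rho_k$, and we may assume that $\rho<2-c$. Then $c\rho<1$, so $u$ is not constant.

We first find a point $(\alpha,\beta)\in\mathcal T$ with
$$2-\alpha\le\rho,\qquad X\le(1+c)\rho,\qquad \min\{Z,3\}\le(1+2c)\rho.\tag{11}$$
Start with $\alpha=u(2)$ and $\beta=u(3)$. If $\beta>\alpha^2$, then (8) and Lemma 3 give (11).

Suppose instead that $\beta\le\alpha^2$. By (8), $\alpha>c$. Lemma 4 gives $2+\alpha-\beta<2+c-c^2$, so $\beta>c^2$. Put $\alpha'=\sqrt\beta\in(c,\alpha]$. At the point $(\alpha',\beta)$, we have
$$X=(1+\alpha')(2-\alpha')\le2+\alpha-\beta,\qquad Z=3-\frac{1-\alpha'}{S_k(\beta)}\le3-\frac{1-\alpha}{S_k(\beta)}.$$
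Lemma 4 gives the last two inequalities of (11) at this point. The first follows from the second because $\alpha'>c$.

Now take any point satisfying (11), and note that $\alpha>c$. We move it within $\mathcal T$ until $R\le\rho$, $Y\le c\rho$ and $\beta\ge c$, using Fact 1.

*Case $Y\le c\rho$.* Increase $\beta$ until $Y=c\rho$ or $\beta=\alpha$. The value of $X$ does not increase. If we stop at $\beta=\alpha$, then $R=2-\alpha\le\rho$ and $\beta>c$, as required. If we stop at $Y=c\rho$, then $R=X-Y\le\rho$.

*Case $Y>c\rho$.* If $Z>3$, first replace the point by $(1,1)$, where $Z=3$ and $Y=1>c\rho$. We now have $Z\le(1+2c)\rho$. Decrease $\beta$ to $\alpha^2$, and then follow the parabola toward $(0,0)$, where $Y=0$. The value of $Z$ does not increase. Stop as soon as $Y=c\rho$. Then $R=Z-2Y\le\rho$.

Finally, if $Y=c\rho$ and $R\le\rho$, then $\beta\sigma=c\rho\ge cR\ge c\sigma$, so $\beta\ge c$. In all cases, therefore, $\rho_k\le\rho$. ∎

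### E. Proof of Theorem 2

**(i)** Take a maximizer of (2) for $k+1$ rounds, and put $\rho=\rho_{k+1}$. We have $\kappa\ge\beta>0$. Also $\alpha<1$, since $Y/c=1/c>2-c$ at $(1,1)$. Passing from $k+1$ to $k$ strictly increases $\theta$. Hence (5) holds for $k$ rounds, with $Y_k<c\rho$.

If $\beta<\alpha$, then $2-\alpha<R_{k+1}\le\rho$, and a small increase of $\beta$ strictly lowers $X_k$ by (3). If $\beta=\alpha$, increase both parameters slightly and use $X_k=2-\alpha+Y_k$. In either case all three inequalities in (5) become strict. Lemma 1 then gives $E_k>1/\rho=E_{k+1}$.

**(ii)** Let $k=2$. Consider the curves $\mathcal L_1:\beta=\alpha$ and $\mathcal L_2:\beta=\alpha/(2-\alpha)$. The second is where $\kappa_0=\alpha$. We show that every point of $\mathcal T$ can be moved onto one of them without changing $Y$ or increasing $R$.

Between the curves, $\kappa=\alpha$ and
$$Y=\frac{2\beta}{1+\alpha},\qquad X=2+\frac\alpha{1+\alpha}-\frac{\alpha Y}2 .$$
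Along each curve $Y$ increases from $0$ to $1$, so a level set of $Y$ in this region is a segment joining the curves. On such a segment $X$ is concave in $\alpha$. Thus $R=X-Y$ is minimal at an endpoint.

On and below $\mathcal L_2$, with $\alpha<1$, we have $\kappa=\kappa_0$. Put $\xi=D/(1+\kappa)$, so that $Z=3-\xi$ and $Y=\beta(1+\xi)$. The identity
$$\frac{1-\beta}\xi-(1+3\beta)=(2-\mu)(\alpha-\kappa)\ge0$$
gives $Y\le(1-\xi^2)/(1+3\xi)$, with equality on $\mathcal L_2$. This bound decreases in $\xi$. Hence the point of $\mathcal L_2$ with the same $Y$ has no smaller $\xi$, and so no larger $R=Z-2Y$.

On $\mathcal L_1$ we have $R=2-\alpha$, and on $\mathcal L_2$ we have $R=2-\alpha Y$. Both decrease in $\alpha$. So the best point on each curve satisfies $Y=cR$, which implies $\beta\ge c$ as in Section D.

On $\mathcal L_1$, this equation makes $1/R$ the larger root of $4E^2-(2+3c)E+c=0$. On $\mathcal L_2$, it gives $1/R=(1+c\alpha)/2$ with $2c\alpha^2+C\alpha-2c=0$. These are the two stated expressions.

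**(iii)** Setting $\theta=0$ in the definitions gives
$$R_\infty=(2-\alpha)(1+\alpha-\beta),\qquad Y_\infty=\beta(2-\alpha).$$
We claim that the minimum of $\rho=\max\{R_\infty,Y_\infty/c\}$ over the domain of (2) is $1/E_{\lim}$. The equation for $q$ gives $c<q<1$ and $q^2\ge c$. The points $(c,c)$ and $(q,q^2)$ give $\rho=2-c$ and $\rho=(1+q)(2-q)/(1+c)$ respectively.

No other point gives less than both. If $c\le\alpha\le q$, then $(1+c)\rho\ge(1+\alpha)(2-\alpha)$, and this concave function is minimal at an endpoint. If $\alpha>q$, then
$$c\rho\ge\alpha^2(2-\alpha)\ge q^2(2-q)=\frac{c(1+q)(2-q)}{1+c}.$$
This proves the claim.

Both $X$ and $Y$ are non-increasing in $\theta$. By Lemma 1, a minimizing point therefore guarantees $E_{\lim}$ for every $k$, and (i) gives $E_k>E_{\lim}$. Conversely, $R_\infty\le R_k$ and $Y_\infty\le(1+\theta D)Y_k$. Since $\theta\le1/k$ and $D\le C$, we get $E_k\le(1+C/k)E_{\lim}$.

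The second expression in $E_{\lim}$ exceeds the first exactly when $(q-c)(1-q-c)<0$, that is, when $q>C$. By the equation for $q$, this is equivalent to $C^3-3C^2+1>0$.

**(iv)** Put $\eta=1-\beta$. On the domain of (2), we have $D\le\eta\le\min\{2D,C\}$ and $\theta=1/k+O(C)$. Up to errors of order $C^2$,
$$R-1=\Big(1+\frac1k\Big)\eta-\frac Dk,\qquad \frac Yc-1=C-\eta+\Big(1-\frac1k\Big)D .$$
Therefore
$$(k+1)(R-1)+(2k+1)\Big(\frac Yc-1\Big)=(2k+1)C+\frac{k^2-k-1}k(2D-\eta)+O(C^2).$$
For $k\ge2$ this gives $\rho_k\ge1+\frac{2k+1}{3k+2}C-O(C^2)$. The choice $\beta=\alpha^2$ with $D=kC/(3k+2)$ matches this bound. Taking reciprocals completes the proof. ∎

### F. Proof of Theorem 3

Let $\Gamma$ be optimal for one round, and let $u$ be its rule for $w=w^1$. Since $c<1-C/2$, the rule $u$ is not constant.

Apply Lemma 2 with $k=1$ to a single type of weight $1$ with $P^1=\{-y,\dots,-1\}$. This gives $\frac2{1+c}w(y)\ge\phi_y+1-u(y+1)$. With $\delta=2c/(1+c)$, the inequality reads
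$$u(y+1)-\delta\ge\sum_{j=2}^y\big(u(j)-\delta\big)\qquad(y\ge1).$$
By induction, $u(j)\ge\delta$ for all $j\ge2$. Moreover $u(4)-\delta\ge2(u(2)-\delta)$. Since $u$ is non-increasing, this forces $u(j)=\delta$ for all $j\ge2$.

Now let $k=2$ and take two types:

- weight $1/(1+\delta)$, with $P^1=\{-1,1\}$ and $P^2=\varnothing$;
- weight $1/(\delta y)$, with $P^1=\{-1\}$ and $P^2=\{-1,1,2,\dots,y\}$.

Then $V(t,s)=1+1/(\delta y)$ and $B(s)\ge(1-\delta)/(1+\delta)$ for all $s,t$. For large $y$, Lemma 2 applies with $M=2/(1+\delta)$. Letting $y\to\infty$ yields
$$\mathrm{Eff}(\mathcal W_C,\Gamma;2)\le\frac{c(1+\delta)}{2\delta}=\frac{1+3c}4=1-\frac{3C}4 .$$

Finally, at $(\delta,\delta)$ we have $R_1=R_2=Y_1/c=2/(1+c)$ and $Y_2/c=4/(1+3c)\ge R_2$. By Lemma 1, the design $\Gamma_{\delta,\delta}$ attains both values. ∎
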